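# Robust Multiplicity and the Minimal Number of Inputs for Stabilization under Additive Uncertainty

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study how many independent input signals are needed to stabilize a linear system with state matrix $A$, $\|A\|\le1$, against all unstructured additive perturbations of $H_\infty$ norm at most $\sigma\le1/2$. Without uncertainty, the answer is the largest geometric multiplicity of an unstable eigenvalue. We define a *robust multiplicity* $\nu_A(\sigma)$ by a Poisson integral of the truncated singular values of $zI-A$. We prove that at least $\nu_A(\sigma)/13$ signals are necessary at uncertainty level $\sigma$, and that $16\nu_A(\sigma)$ signals are sufficient at level $\sigma^\kappa$, where $\kappa$ is a universal constant. No constant depends on the dimension or on the non-normality of $A$. The signals can be formed as linear combinations of any normalized set of actuators that together achieve margin $\sigma$ with gain at most $1/\sigma$. A randomized algorithm based on Riccati equations finds them. The same quantity governs the number of measured outputs. As an application, a long directed path whose eigenvalues all equal $-1/3$ needs $\Theta(n/\log(1/\sigma))$ inputs for small fixed $\sigma$.

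## I. INTRODUCTION

A networked system is usually steered by far fewer signals than it has states, and a basic design question is how few suffice. For an exactly known linear model the answer is classical. The minimal number of stabilizing signals is the largest geometric multiplicity of an eigenvalue of $A$ in the closed right half-plane [2], [3]. This number is at most one for almost every matrix, so it says little about a model with errors.

Liu et al. [1] asked for the smallest set of inputs that admits a controller robust to perturbations of norm $\sigma$, and sought an answer in terms of the modes of $A$. Behind their problem is a more basic question: which property of $A$ determines the number of inputs that robustness requires? The eigenvalues do not determine it, as Section VI shows. To our knowledge, no two-sided answer is known for general matrices.

In this paper, we answer this question for unstructured additive uncertainty, up to constant factors in the number of inputs and a fixed power of the margin. The answer rests on two observations. First, a Bode-type integral of the singular values of $zI-A$, truncated at the uncertainty level, changes by only $O(\log(1/\sigma))$ per input. Second, this integral is the only obstruction. When input directions are drawn at random, the Laplacian of the log-determinant of the Riccati solution can be bounded below by Carleson's corona theorem, with a constant controlled by the same integral. Our contributions are as follows:

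- We define the robust multiplicity $\nu_A(\sigma)$. For $\|A\|\le1$ and $\sigma\le1/2$, we prove that the minimal number $m(A,\sigma)$ of inputs satisfies
$$\tfrac1{16}\,m(A,\sigma^\kappa)\le\nu_A(\sigma)\le13\,m(A,\sigma),$$
with $\kappa$ universal.
- We prove the upper bound for every normalized set of available actuators that achieves margin $\sigma$ with gain at most $1/\sigma$. We give a randomized algorithm that combines these actuators into $O(m(A,\sigma))$ signals with margin $\sigma^\kappa$.
- We extend both bounds to output feedback, which treats inputs and outputs jointly.
- We determine the order of the required fraction of inputs for large normal networks with a regular limiting spectrum, and for a directed path.

Each signal may drive several actuators, as in [2]. For the selection of individual actuators we obtain only the lower bound.

Section II discusses earlier work, and Section III gives the model and definitions. Section IV proves the main theorem and presents the algorithm. Section V treats output feedback, Section VI gives network examples, and Section VII concludes.

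## II. RELATED WORK

The number of signals needed for nominal controllability is given by the geometric multiplicity [2], [3], and by a maximum matching in the structural setting [4]. Selecting individual actuators is hard to approximate [5], [6]. For uncertain systems, [1] proposes to make the modes with real part at least $-\sigma\sqrt2$ controllable and then to test the resulting design, while [7] uses relaxations of mixed-integer matrix inequalities. Minimizing the number of signals is a rank minimization problem. The trace heuristic [8] applies to it, but has no general guarantee on the rank.

Trade-offs between the number of inputs and control cost appear in [9], [10], [11]. Their lower bounds use eigenvalue locations and are not matched by designs for general non-normal matrices. Rank-constrained actuator design is analyzed in [12] for small time horizons and for symmetric or skew-symmetric dynamics. For diagonal systems, exact observability with finitely many outputs is characterized through Carleson's interpolation condition [13]. That result and the Poisson sensitivity integral [14] are the closest antecedents of our formula.

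Our proof uses several known ideas. Gaussian integration by parts for an inverse covariance goes back to the Wishart identities of Stein and Haff [15]. We also use the corona theorem with a bound independent of the number of functions [16], [17], and the decay of singular values under low displacement rank [18]. The conditioning of random block Krylov matrices is studied in [19] for symmetric matrices, by a different method.

## III. LINEAR SYSTEM MODEL WITH UNCERTAINTIES

We consider the system
$$\dot x=Ax+Bu+\delta,\qquad \delta=\Delta x,\tag{1}$$
where $A\in\mathbb R^{n\times n}$, the columns of the real matrix $B$ are the available actuators, and $\Delta$ is any stable transfer matrix with $\|\Delta\|_\infty\le\sigma$. After rescaling time, $\|A\|\le1$. We assume this and $0<\sigma\le1/2$ throughout, and put $\ell=\log(1/\sigma)$.

Let $s_1\ge\dots\ge s_n$ denote singular values and $\mathbb C_+$ the open right half-plane. The *margin* of a matrix $F$ is
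$$r(F)=\min_{\operatorname{Re}z\ge0}s_n(zI-F).$$
It is positive exactly when $F$ is Hurwitz, and then equals $1/\|(sI-F)^{-1}\|_\infty$. By the small gain theorem [20], $u=-Kx$ stabilizes (1) for all admissible $\Delta$ if and only if $r(A-BK)>\sigma$. A gain of rank $k$ is implemented with $k$ scalar signals, each driving a fixed combination of actuators.

*Definition 1 (Minimal number of inputs):*
$$m(A,\sigma)=\min\{\operatorname{rank}E:\ E\in\mathbb R^{n\times n},\ r(A-E)>\sigma\}.$$

For a function $u$ on the imaginary axis, its Poisson integral is
$$\mathcal Pu(z)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}z}{|z-\mathrm j\omega|^2}\,u(\mathrm j\omega)\,d\omega .$$

*Definition 2 (Robust multiplicity):* For $0<t\le\sigma$, let
$$\varphi_t(z)=\sum_{i=1}^n\log\max\{s_i(zI-A),t\},\qquad H(t)=\sup_{z\in\mathbb C_+}\big[\mathcal P\varphi_\sigma(z)-\varphi_t(z)\big].$$
The robust multiplicity of $A$ is
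$$\nu=\nu_A(\sigma)=\frac{H(\sigma^2)}{2\log(1/\sigma)}.$$

Without truncation, the bracket equals $\sum_{\operatorname{Re}\lambda_i>0}\log|(z+\bar\lambda_i)/(z-\lambda_i)|$, the quantity in the Poisson sensitivity integral [14].

Suppose $A$ has no imaginary eigenvalues, and let $g$ be the largest geometric multiplicity of an unstable eigenvalue. Then at most $g$ singular values can be small at any point of $\mathbb C_+$, and $g$ of them vanish at some point. Hence $H(\sigma^2)=2g\ell+O(1)$, and $\nu_A(\sigma)\to g$ as $\sigma\to0$.

We will use the maximum principle in the following form. If $u$ is subharmonic on $\mathbb C$ and $u\le n\log|z+1|+O(1)$ on $\overline{\mathbb C}_+$, then $u\le\mathcal Pu$ on $\mathbb C_+$. Equality holds for $u=\log|\det(zI-F)|$ with $F$ Hurwitz. The function $\varphi_t$ is subharmonic, since it is the maximum over $k$ of $\log\|\wedge^k(zI-A)\|+(n-k)\log t$.

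We also need two published results.

*Lemma 1 (Corona theorem [16], [17]):* There is a universal constant $C_0$ with the following property. If $f_1,\dots,f_N\in H_\infty(\mathbb C_+)$ satisfy $0<\eta\le\sum_k|f_k|^2\le1$ on $\mathbb C_+$, then there are $g_k\in H_\infty(\mathbb C_+)$ with $\sum_kf_kg_k=1$ and $\sum_k|g_k|^2\le C_0\eta^{-3}$.

*Lemma 2 ([21], Propositions 10.1 and A.3):* An $a\times b$ real standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. For a $4m\times2m$ such matrix, the smallest singular value is at most $2\gamma\sqrt m$ with probability at most $(2e\gamma)^{2m+1}$.

We write $x\lesssim y$ if $x\le\sigma^{-c}y$ for a universal constant $c$. Since $\sigma\le1/2$, this absorbs absolute constants. While a parameter is still free, the exponent $c$ does not depend on it. We abbreviate $N(z)=(zI-A)(zI-A)^*$.

## IV. PROPOSED INPUT DESIGN FRAMEWORK

We first state the main theorem and prove its lower bound. The upper bound has two stages. The first finds $\lesssim\nu$ adequate inputs, and the second compresses them to $16\nu$ by random mixing.

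### A. Main Result

*Theorem 1:* There is a universal constant $\kappa$ such that the following hold for every $n$, every $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, and every $0<\sigma\le1/2$.

(a) If $r(A-E)>\sigma$, then $\operatorname{rank}E\ge\nu_A(\sigma)/13$.

(b) Suppose $\|B\|\le1$, and some real $K_0$ satisfies $\|K_0\|\le1/\sigma$ and $r(A-BK_0)\ge\sigma$. Then there is a real $K$ with
$$\operatorname{rank}K\le16\,\nu_A(\sigma),\qquad\|K\|\le\sigma^{-\kappa},\qquad r(A-BK)>\sigma^\kappa .\tag{2}$$

The hypothesis of (b) always holds for $B=I$, with $K_0=2I$. Therefore
$$\tfrac1{16}\,m(A,\sigma^\kappa)\le\nu_A(\sigma)\le13\,m(A,\sigma).\tag{3}$$

We begin with two properties of $\nu$.

*Lemma 3:* For $z\in\overline{\mathbb C}_+$, at most $2\nu$ singular values of $zI-A$ are less than or equal to $\sigma^2$. For $a\ge2$, $H(\sigma^a)\le2(a-1)\nu\ell$.

*Proof:* The maximum principle and continuity give $\varphi_\sigma-\varphi_{\sigma^2}\le2\nu\ell$ on $\overline{\mathbb C}_+$. Every singular value contributes a nonnegative amount to the left side, and those at most $\sigma^2$ contribute $\ell$ each. This proves the first claim. It follows that $\varphi_{\sigma^2}-\varphi_{\sigma^a}\le2\nu(a-2)\ell$, which gives the second. ∎

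### B. Necessary Number of Inputs

The next lemma, proved in the appendix, shows that very large gains are not needed.

*Lemma 4:* If $r(A-E)>\sigma$, then there is $E'$ with $\operatorname{rank}E'\le\operatorname{rank}E$, $\|E'\|\le32\sigma^{-3}$ and $r(A-E')\ge\sigma/2$.

*Proof of Theorem 1(a):* Let $m=\operatorname{rank}E$, $F=A-E'$ and $b=33\sigma^{-3}$. Fix $z\in\overline{\mathbb C}_+$ and $t\le\sigma/2$.

The singular values of $zI-A$ and $zI-F$ interlace with a shift of at most $m$, and all of them lie in $[|z|-b,|z|+b]$. On this interval the nondecreasing function $\log\max\{s,t\}$ varies by at most $\log(3b/t)$. No singular value of $zI-F$ is below $t$. Hence
$$\big|\varphi_t(z)-\log|\det(zI-F)|\big|\le m\log(3b/t).\tag{4}$$

Since $r(A-E)>\sigma$, at most $m$ singular values of $zI-A$ are below $\sigma$. Thus $\varphi_\sigma\le\varphi_{\sigma/2}+m\log2$. Applying $\mathcal P$ to (4) with $t=\sigma/2$ gives
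$$\mathcal P\varphi_\sigma(z)\le\log|\det(zI-F)|+m\log(12b/\sigma).$$
Combining this with (4) for $t=\sigma^2$,
$$2\nu\ell\le m\log(36b^2\sigma^{-3})\le m\log(2^{16}\sigma^{-9})\le25m\ell.\qquad∎$$

### C. Riccati Equations and Truncation

Let $\mathcal B$ be a complex matrix with $(A,\mathcal B)$ stabilizable. Let $X\succ0$ be the stabilizing solution of
$$A^TX+XA+I=X\mathcal B\mathcal B^*X.\tag{5}$$
Then $x_0^*Xx_0$ is the optimal value of $\int_0^\infty(|x|^2+|u|^2)\,dt$ for $\dot x=Ax+\mathcal Bu$, $x(0)=x_0$ [20]. Put $Y=X^{-1}$ and $F=A-\mathcal B\mathcal B^*X$. Equation (5) can be written as
$$AY+YA^T+Y^2=\mathcal B\mathcal B^*,\qquad F^*X+XF=-I-X\mathcal B\mathcal B^*X,\qquad XF=-A^TX-I.\tag{6}$$
Testing the first form on a top eigenvector of $Y$ gives $\|Y\|\le2+\|\mathcal B\|$. Define the input sensitivity
$$M(z)=I-\mathcal B^*X(zI-F)^{-1}\mathcal B .$$

*Lemma 5:* The following hold on $\overline{\mathbb C}_+$.

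(i) $\|M(z)\|\le1$ and $\|(zI-F)^{-1}\mathcal B\|\le1$.

(ii) $|\det(\mathrm j\omega I-F)|^2=\det(N(\mathrm j\omega)+\mathcal B\mathcal B^*)$.

(iii) If $\mathcal B=[\Gamma\ \ B_0]$ and $M_1$ consists of the rows of $M$ that correspond to $\Gamma$, then
$$\det\big(M_1(z)M_1(z)^*\big)\ge\frac{\det(N(z)+B_0B_0^*)}{|\det(zI-F)|^2}.$$

*Proof:* By continuity, assume that $R=(zI-A)^{-1}$ exists. The matrix $\Phi=I+\mathcal B^*XR\mathcal B$ is the inverse of $M$. It satisfies $\det\Phi=\det(zI-F)/\det(zI-A)$, and $R\mathcal BM=(zI-F)^{-1}\mathcal B$. Expanding and using (5) gives the return difference identity
$$\Phi^*\Phi=I+\mathcal B^*R^*\big(I+2(\operatorname{Re}z)X\big)R\mathcal B.\tag{7}$$
Multiplying by $M^*$ and $M$ proves (i). Taking determinants at $z=\mathrm j\omega$ proves (ii).

The matrix $M_1M_1^*$ is the leading block of $(\Phi^*\Phi)^{-1}$. Its determinant is therefore the determinant of the trailing block of $\Phi^*\Phi$, divided by $|\det\Phi|^2$. By (7), that block dominates $I+B_0^*R^*RB_0$, whose determinant is $\det(N+B_0B_0^*)/|\det(zI-A)|^2$. This proves (iii). ∎

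The next lemma converts a Riccati solution with few large eigenvalues into a real gain of low rank. Here $\operatorname{Re}$ denotes the entrywise real part.

*Lemma 6:* Let $B$ be real with $\|B\|\le1$ and $(A,B)$ stabilizable. Let $S\succeq0$ be Hermitian, $\epsilon>0$, and $\|S\|+\epsilon^2\le1$. Solve (5) with $\mathcal B\mathcal B^*=B(S+\epsilon^2I)B^T$, and let $\Pi$ be the spectral projection of $X$ for the eigenvalues above $1/(2\epsilon)$. Then
$$K=\mathcal K(B,S,\epsilon):=\operatorname{Re}(SB^T+\epsilon^2B^T\Pi)\,(\operatorname{Re}Y)^{-1}$$
satisfies
$$\operatorname{rank}K\le\operatorname{rank}(\operatorname{Re}S)+2\operatorname{rank}\Pi,\qquad\|K\|\le\|X\|,\qquad r(A-BK)\ge\frac1{8\|X\|^2}.$$

*Proof:* The first two claims follow from the formula, since $\operatorname{Re}Y\succeq\|X\|^{-1}I$. Let $W=SB^T+\epsilon^2B^T\Pi$. By (6),
$$\begin{aligned}AY+YA^T-BW-W^*B^T&\preceq-Y^2+\epsilon^2(BB^T-BB^T\Pi-\Pi BB^T)\\&\preceq-Y^2+\epsilon^2(I-\Pi)\preceq-\tfrac34\|X\|^{-2}I,\end{aligned}$$
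because $Y\succeq2\epsilon I$ on the range of $I-\Pi$. Taking real parts, with $Y_R=\operatorname{Re}Y$,
$$(A-BK)Y_R+Y_R(A-BK)^T\preceq-\tfrac34\|X\|^{-2}I.$$
For a unit vector $v$ and $\operatorname{Re}z\ge0$, this gives $2\|Y_R\|\,|(zI-A+BK)^*v|\ge\frac34\|X\|^{-2}$. Finally, $\|Y_R\|\le3$. ∎

The following lemma, proved in the appendix, will replace the dimension $n$ by an effective dimension.

*Lemma 7:* Let $r(F)\ge a$ and $\|F\|\le1/a$, with $0<a\le1/2$. Then $\|e^{Ft}\|\le4a^{-2}e^{-at/2}$ for $t\ge0$. Moreover, let $d=\lceil72a^{-5}\rceil$. If $F^*W+WF$ has rank at most $q$, then $s_{qdi+1}(W)\le4^{-i}\|W\|$ for all integers $i\ge0$ with $qdi<n$.

### D. A Coarse Set of Inputs

*Proposition 1:* Under the hypothesis of Theorem 1(b), there is a universal $c_1$ such that $K'=\mathcal K(B,0,\sigma^{c_1})$ satisfies
$$\operatorname{rank}K'\lesssim\nu,\qquad\|K'\|\lesssim1,\qquad r(A-BK')\gtrsim1.$$

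*Proof:* We first disregard $B$. Solve (5) with $\mathcal B=\theta I$, where $\theta=\sigma^2/10$. Let $k$ be the number of eigenvalues of $X$ above $1/(2\theta)$, and let $\Pi_0$ be their spectral projection. Here $\Phi=(zI-F)(zI-A)^{-1}$. By Jacobi's formula for the minors of an inverse, $\det(zI-A)\wedge^k\Phi(z)$ is a polynomial matrix. Hence
$$u(z)=\log\big\|\det(zI-A)\wedge^k\Phi(z)\big\|$$
is subharmonic, and it equals $n\log|z|+O(1)$ at infinity.

On the imaginary axis, (7) shows that the squared singular values of $\Phi$ are $1+\theta^2/s_i(\mathrm j\omega I-A)^2$. Thus
$$u(\mathrm j\omega)\le\varphi_\sigma(\mathrm j\omega)+\frac{k\theta^2}{2\sigma^2}=\varphi_\sigma(\mathrm j\omega)+\frac{k\theta}{20}.$$
At $z=2$, the singular values of $2I-A$ lie in $[1,3]$. By (7), the $k$ largest squared singular values of $\Phi(2)$ are at least $1+2\theta/9\ge e^{\theta/5}$. Thus $u(2)\ge\varphi_{\sigma^2}(2)+k\theta/10$. The maximum principle gives $k\theta/20\le H(\sigma^2)$, so $k\lesssim\nu$.

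Set $E_0=\theta^2X\Pi_0$ and $A_0=A-E_0$. Lemma 5(i) gives $r(F)\ge\theta$, and $\|A_0-F\|\le\theta/2$. Hence $r(A_0)\ge\theta/2$. Testing (5) on a top eigenvector of $X$ gives $\|E_0\|\le3$.

Now let $X$ instead solve (5) with $\mathcal B=\epsilon B$, where $0<\epsilon\le1$. The feedback $-K_0x/\epsilon$ is admissible in the optimal control problem, so Lemma 7 gives $\|X\|\lesssim\epsilon^{-2}$. Substituting $A=A_0+E_0$ in (5) and dropping a semidefinite term,
$$X\preceq X_0+W,$$
where
$$X_0=\int_0^\infty e^{A_0^Tt}e^{A_0t}dt,\qquad W=\int_0^\infty e^{A_0^Tt}(XE_0+E_0^TX)e^{A_0t}dt .$$
By Lemma 7, $\|X_0\|\lesssim1$. Fix $\epsilon=\sigma^{c_1}$ so that $\|X_0\|\le1/(4\epsilon)$. Then $\|X\|\lesssim1$ and $\|W\|\lesssim1$.

The matrix $A_0^TW+WA_0$ has rank at most $2k$. By Lemma 7, $W$ has $\lesssim k$ singular values above $1/4$. Hence $X$ has $\lesssim\nu$ eigenvalues above $1/(2\epsilon)$, and Lemma 6 completes the proof. ∎

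### E. Random Mixing of Inputs

The main estimate concerns the Riccati equation with Gaussian input directions.

*Proposition 2:* Let $\hat B\in\mathbb R^{n\times p}$, and let $B_0$ be a real matrix with
$$N(z)+B_0B_0^T\succeq\rho^2I\quad\text{on }\overline{\mathbb C}_+\tag{8}$$
for some $\rho>0$. Let $Z\in\mathbb C^{p\times m}$ have independent standard complex Gaussian entries. Solve (5) with $\mathcal B=[\Gamma\ \ B_0]$, where $\Gamma=\hat BZ$. Define
$$D=\sup_{z\in\mathbb C_+}\log\frac{|\det(zI-F)|^2}{\det(N(z)+B_0B_0^T)},$$
$$J=\int_0^\infty\|\hat B^TXe^{Ft}X^{-1/2}\|_F^2\,dt,\qquad w=\int_0^\infty\|\Gamma^*Xe^{Ft}X^{-1/2}\|_F^2\,dt.$$
Then
$$\mathbb E\big[Je^{-3D/m}\big]\le\frac{C_0}{m}\Big(1+\frac{\|\hat B\|_F^2}{\rho^2}\Big)\,\mathbb E\,w .\tag{9}$$

*Proof:* By (8), $(A,B_0)$ is stabilizable. Thus $f(Z)=\log\det Y$ is a smooth function of $Z$. We compute its Laplacian.

*Step 1: Derivatives.* Fix $Z$ and a direction $\dot Z$. Put $\Theta=\hat B\dot Z$, and consider $Z+\zeta\dot Z$ for $\zeta\in\mathbb C$. Change state coordinates by the fixed matrix $X^{1/2}$, evaluated at $\zeta=0$, and keep the same letters for the transformed matrices. This changes $f$ by a constant. The Riccati equation becomes
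$$AY+YA^*+YQY=\mathcal B\mathcal B^*,$$
where $Q$ is the original $X^{-1}$. At $\zeta=0$ we have $Y=I$ and
$$A+Q=-F^*,\qquad F+F^*=-\mathcal B\mathcal B^*-Q.\tag{10}$$

Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives in $\zeta$ at zero. Put $T=\bar\partial Y$, so that $\partial Y=T^*$. Differentiating the Riccati equation gives
$$F^*T+TF=-\Gamma\Theta^*,\qquad T=\int_0^\infty e^{F^*t}\Gamma\Theta^*e^{Ft}dt,\tag{11}$$
$$F^*(\partial\bar\partial Y)+(\partial\bar\partial Y)F=-\Theta\Theta^*+T^*QT+TQT^* .$$
With $P=\int_0^\infty e^{Ft}e^{F^*t}dt$, we obtain $\bar\partial f=\operatorname{tr}T$ and
$$\partial\bar\partial f=\operatorname{tr}\big[P(\Theta\Theta^*-T^*QT-TQT^*)\big]-\operatorname{tr}(T^*T).\tag{12}$$
For $\dot Z=Z$, we have $\operatorname{tr}T=w$.

*Step 2: Completing the square.* For a stable transfer matrix $h$, let $\mathcal T_h$ be the causal convolution operator on $L_2[0,\infty)$. Its norm is at most $\|h\|_\infty$. Let $\mathcal O_\Theta$ map $x\in\mathbb C^n$ to the function $t\mapsto\Theta^*e^{Ft}x$.

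In the present coordinates, $M_1(z)=[I\ \ 0]-\Gamma^*(zI-F)^{-1}\mathcal B$. By (11),
$$(\mathcal T_{M_1}^*\mathcal O_\Theta x)(t)=\big([\Theta\ \ 0]^*-\mathcal B^*T\big)e^{Ft}x .$$
The squared Hilbert–Schmidt norm of $\mathcal T_{M_1}^*\mathcal O_\Theta$ is therefore
$$\operatorname{tr}\big[P(\Theta\Theta^*-\Theta\Gamma^*T-T^*\Gamma\Theta^*+T^*\mathcal B\mathcal B^*T)\big].$$
By (10) and (11), the last three terms in parentheses sum to $-T^*QT+F^*T^*T+T^*TF$. Since $FP+PF^*=-I$, comparison with (12) yields
$$\partial\bar\partial f=\|\mathcal T_{M_1}^*\mathcal O_\Theta\|_{HS}^2-\operatorname{tr}(PTQT^*).\tag{13}$$
We sum (13) over the coordinate directions $\Theta=b_ie_l^T$, where $b_i$ is the $i$th column of $\hat B$ and $1\le l\le m$.

*Step 3: The positive term.* By Lemma 5 and the inequality of arithmetic and geometric means,
$$e^{-D/m}\le\frac1m\|M_1(z)\|_F^2\le1\quad\text{on }\mathbb C_+.$$
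Apply Lemma 1 to the entries $M_{lk}/\sqrt m$ of $M_1/\sqrt m$, obtaining functions $g_{lk}$. Every scalar $y\in L_2[0,\infty)$ then satisfies $y=m^{-1/2}\sum_{l,k}\mathcal T_{g_{lk}}^*\mathcal T_{M_{lk}}^*y$. Therefore
$$\sum_{l,k}\|\mathcal T_{M_{lk}}^*y\|^2\ge\frac m{C_0}e^{-3D/m}\|y\|^2 .$$
Apply this to $y=\mathcal O_{b_i}x$, with $x$ running over an orthonormal basis. Since $\sum_i\|\mathcal O_{b_i}\|_{HS}^2=J$, the first terms of (13) sum to at least $(m/C_0)e^{-3D/m}J$.

*Step 4: The negative term.* Let $\gamma_l$ be the $l$th column of $\Gamma$, and let $h_i(z)=b_i^*(zI-F)^{-1}Q^{1/2}$. For $\Theta=b_ie_l^T$, (11) gives $Q^{1/2}T^*e^{Ft}x=(\mathcal T_{h_i}^*\mathcal O_{\gamma_l}x)(t)$. Hence
$$\operatorname{tr}(PTQT^*)\le\|h_i\|_\infty^2\,\|\mathcal O_{\gamma_l}\|_{HS}^2 .$$
From (10),
$$(\mathrm j\omega I-F)^*Q^{-1}(\mathrm j\omega I-F)=(\mathrm j\omega I-A)Q^{-1}(\mathrm j\omega I-A)^*+\mathcal B\mathcal B^*.$$
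Returning to the original coordinates and using (8),
$$|h_i(\mathrm j\omega)|^2=b_i^T\big(N(\mathrm j\omega)+\mathcal B\mathcal B^*\big)^{-1}b_i\le|b_i|^2/\rho^2.$$
Since $\sum_l\|\mathcal O_{\gamma_l}\|_{HS}^2=w$, the subtracted terms of (13) sum to at most $w\|\hat B\|_F^2/\rho^2$.

*Step 5: Integration by parts.* In the original coordinates, $X$ is bounded above by the solution of (5) for $B_0$ alone, and $\|Y\|\le2+\|\mathcal B\|$. In the transformed coordinates, (10) gives $\|e^{Ft}\|\le e^{-t/(2\|X\|)}$, with $X$ the original solution. Thus the derivatives in (11) and (12) grow at most polynomially in $Z$. Gaussian integration by parts gives
$$\mathbb E\sum_{i,l}\frac{\partial^2f}{\partial Z_{il}\,\partial\bar Z_{il}}=\mathbb E\sum_{i,l}\bar Z_{il}\frac{\partial f}{\partial\bar Z_{il}}=\mathbb E\,w .$$
Together with Steps 3 and 4, this proves (9). ∎

### F. Sufficient Number of Inputs

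Assume the hypothesis of Theorem 1(b). If $\nu<1/2$, Lemma 3 gives $r(A)>\sigma^2$, and $K=0$ works. The choice $K=0$ also works if $K'=0$ in Proposition 1. We exclude these cases and set
$$m=\lfloor2\nu\rfloor,\qquad\text{so that}\quad m\ge1,\quad\nu\le m\le2\nu.$$

Let the $p$ columns of $V$ be an orthonormal basis of the range of $K'$. Put
$$B_1=BV,\qquad K_1=V^TK',\qquad A_1=A-B_1K_1.$$
By Proposition 1, $p\lesssim m$. Moreover, there is $\sigma_1=\sigma^{c_2}$, with $c_2\ge2$ universal, such that $r(A_1)\ge2\sigma_1$ and $\|K_1\|,\|A_1\|\le1/\sigma_1$. Define
$$\beta=20(\sqrt p+2\sqrt m)\lesssim\sqrt m,\qquad\lambda=\sigma_1/\beta .$$

A first group of random inputs provides condition (8).

*Lemma 8:* Let $G\in\mathbb R^{p\times4m}$ be standard Gaussian. There is a number $\rho$, with $1\lesssim\rho\le\sigma^2$, such that with probability at least $0.9$,
$$\|G\|\le\beta\qquad\text{and}\qquad N(z)+\lambda^2B_1GG^TB_1^T\succeq\rho^2I\ \text{ on }\overline{\mathbb C}_+ .$$

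*Proof:* By Lemma 2 and Markov's inequality, $\|G\|\le\beta$ with probability at least $0.95$.

Fix $z\in\overline{\mathbb C}_+$. Let $U_z$ be spanned by the left singular vectors of $zI-A$ with singular value at most $\sigma_1$. By Lemma 3, $\dim U_z\le m$. For $v\in U_z$,
$$2\sigma_1|v|\le|(zI-A_1)^*v|\le\sigma_1|v|+|B_1^Tv|/\sigma_1,$$
so $|B_1^Tv|\ge\sigma_1^2|v|$.

The real and imaginary parts of vectors in $B_1^TU_z$ span a real space of dimension at most $2m$. Let $0<\gamma\le1/(2e)$ and $t=2\gamma\sqrt m\,\sigma_1^2$. By Lemma 2, except with probability $(2e\gamma)^3$,
$$|G^TB_1^Tv|\ge t|v|\quad\text{for all }v\in U_z.\tag{14}$$

Suppose that (14) holds and $\|G\|\le\beta$. Write a unit vector as $v=v_1+v_2$, with $v_1\in U_z$ and $v_2\perp U_z$. Put
$$\alpha=\max\{|(zI-A)^*v|,\ \lambda|G^TB_1^Tv|\}.$$
Then $|v_2|\le\alpha/\sigma_1$ and $\lambda t|v_1|\le\alpha+\lambda\beta|v_2|\le2\alpha$. Since $\lambda t\le\sigma_1$, we get $\alpha\ge\lambda t/3$.

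Set $\rho=\lambda t/6$, so that $\gamma\lesssim\rho\le\sigma^2$. Require (14) at every point of a $\rho$-net of the half-disc $\{|z|\le2\}\cap\overline{\mathbb C}_+$. The net has $\lesssim\gamma^{-2}$ points, so the failure probability is $\lesssim\gamma$. It is below $0.05$ for some $\gamma\gtrsim1$.

The smallest singular value of $[zI-A\ \ \lambda B_1G]$ is 1-Lipschitz in $z$ and at least $2\rho$ on the net. It is therefore at least $\rho$ on the half-disc. For $|z|\ge2$ it is at least $1$. ∎

*Proof of Theorem 1(b):* Fix $G$ as in Lemma 8. Let $0<\epsilon\le\sigma^2$ satisfy $\epsilon^2p\le\sigma^2m/2$; its value is chosen at the end. Apply Proposition 2 with
$$\hat B=\lambda B_1,\qquad B_0=[\lambda B_1G\ \ \ \epsilon B_1].$$
Then $\mathcal B\mathcal B^*=B_1(S+\epsilon^2I)B_1^T$, where $S=\lambda^2(ZZ^*+GG^T)$. Using the feedback $-K_1x/\epsilon$ on the last block of inputs shows that, for every $Z$,
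$$\|X\|\lesssim\epsilon^{-2}.\tag{15}$$

*Step 1: Bound on $w$.* We have $w=\operatorname{tr}(Y^{1/2}WY^{1/2})$, where $F^*W+WF=-X\Gamma\Gamma^*X$. By (6), $0\preceq W\preceq X$.

Both $\Gamma$ and $F-A_1$ have range inside that of $B_1$. Hence $A_1^TW+WA_1$ has rank at most $3p$. Lemma 7, with $d\lesssim1$, gives
$$w\le3pd\sum_{i\ge0}\min\{1,4^{-i}\|X\|\|Y\|\}\le3pd\big(3+\log(\|X\|\|Y\|)\big).$$
Also $\mathbb E\|Y\|\le2+\mathbb E\|\mathcal B\|\le4$. By (15) and Jensen's inequality, $\mathbb Ew\lesssim m\log(1/\epsilon)$.

We have $\|\hat B\|_F^2\le\lambda^2p\le1$ and $\rho\gtrsim1$. Thus (9) and Markov's inequality show that, with probability at least $0.9$,
$$Je^{-3D/m}\lesssim\log(1/\epsilon).\tag{16}$$

*Step 2: Bound on $D$.* By Lemma 2, $\|Z\|\le\beta$ with probability at least $0.9$. Assume this and (16). Then $\|S\|+\epsilon^2\le1$ and
$$\|\mathcal B\|_F^2\le5m\sigma_1^2+\epsilon^2p\le2m\sigma^2 .$$
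Let $N_\sigma$ be obtained from $N(\mathrm j\omega)$ by raising to $\sigma^2$ all eigenvalues below $\sigma^2$. By Lemma 5(ii),
$$\log|\det(\mathrm j\omega I-F)|^2\le\log\det N_\sigma+\operatorname{tr}(\mathcal B^*N_\sigma^{-1}\mathcal B)\le2\varphi_\sigma(\mathrm j\omega)+2m .$$
Hence $\log|\det(zI-F)|^2\le2\mathcal P\varphi_\sigma(z)+2m$ on $\mathbb C_+$.

The matrix $N+B_0B_0^T$ dominates both $N$ and $\rho^2I$. By monotonicity of eigenvalues, its log-determinant is at least $2\varphi_\rho$. Lemma 3 now gives
$$D\le2H(\rho)+2m=O(m\ell).$$
Thus $e^{3D/m}\lesssim1$. Since $\lambda^{-2}\lesssim m$, (16) yields
$$J_1:=\int_0^\infty\|B_1^TXe^{Ft}X^{-1/2}\|_F^2\,dt=J/\lambda^2\lesssim m\log(1/\epsilon).\tag{17}$$

*Step 3: Large eigenvalues of $X$.* For $\xi\in\mathbb C^n$, let $x(t)=e^{Ft}X^{-1/2}\xi$ and $q(t)=Xx(t)$. By (6), $\|x\|_{L_2}\le|\xi|$ and
$$\dot q=-A^Tq-x=-A_1^Tq-K_1^TB_1^Tq-x.$$
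Integrating,
$$X^{1/2}\xi=q(0)=\int_0^\infty e^{A_1^Tt}K_1^TB_1^Tq(t)\,dt+\int_0^\infty e^{A_1^Tt}x(t)\,dt .$$
By Lemma 7, the map $y\mapsto\int_0^\infty e^{A_1^Tt}y(t)\,dt$ from $L_2$ to $\mathbb C^n$ has norm $\lesssim1$. Therefore $X^{1/2}=T_1+T_2$, with $\|T_1\|_F^2\lesssim J_1$ and $\|T_2\|\lesssim1$.

Suppose $\epsilon$ is small enough that $\|T_2\|\le(8\epsilon)^{-1/2}$. Then the number of eigenvalues of $X$ above $1/(2\epsilon)$ is at most the number of singular values of $T_1$ above $(8\epsilon)^{-1/2}$. By (17), this number is at most
$$8\epsilon\|T_1\|_F^2\lesssim m\,\epsilon\log(1/\epsilon).$$
No implied exponent so far depends on $\epsilon$. We may therefore fix $\epsilon=\sigma^{c_3}$, with $c_3$ universal, so that all requirements on $\epsilon$ hold and the count is at most $m$.

*Step 4: The gain.* Let $K=V\mathcal K(B_1,S,\epsilon)$. Since $\operatorname{rank}(\operatorname{Re}S)\le6m$, Lemma 6 gives $\operatorname{rank}K\le8m\le16\nu$. By (15) and Lemma 6, $\|K\|\lesssim1$ and $r(A-BK)\gtrsim1$. This proves (2) for a universal $\kappa$. The events used have joint probability at least $0.7$. ∎

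### G. Input Design Algorithm

The proof gives a procedure that does not require $\nu$ to be computed.

**Algorithm 1** Design of a small set of input signals.

1. If $r(A)>\sigma^\kappa$, return $K=0$.
2. Compute $K'=\mathcal K(B,0,\sigma^{c_1})$ and an orthonormal basis $V$ of its range, with $p$ columns.
3. For $m=1,2,\dots$:
   - Draw standard Gaussian matrices $G\in\mathbb R^{p\times4m}$ and $Z\in\mathbb C^{p\times m}$.
   - Set $\lambda=\sigma^{c_2}/(20\sqrt p+40\sqrt m)$.
   - Set $K=V\mathcal K\big(BV,\ \lambda^2(ZZ^*+GG^T),\ \sigma^{c_3}\big)$.
   - If $\operatorname{rank}K\le8m$, $\|K\|\le\sigma^{-\kappa}$ and $r(A-BK)>\sigma^\kappa$, return $K$.

*Proposition 3:* Assume the hypothesis of Theorem 1(b) and exact arithmetic. With probability at least $0.7$, Algorithm 1 solves at most $2\nu+1$ Riccati equations of order $n$ and returns a gain satisfying (2). Its rank is then at most $208\,m(A,\sigma)$.

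*Proof:* If the algorithm does not stop in line 1, the proof above shows that iteration $m=\lfloor2\nu\rfloor$ succeeds with probability at least $0.7$. Any earlier success also has rank at most $16\nu$. The last claim follows from Theorem 1(a). ∎

## V. ANALYSIS FOR OUTPUT FEEDBACK

Suppose that only $y=Cx$ is measured. We use the observer-based architecture of [1],
$$u=-K\hat x,\qquad\dot{\hat x}=A\hat x+Bu+L(y-C\hat x).\tag{18}$$
It uses $\operatorname{rank}K$ input signals and $\operatorname{rank}L$ linear combinations of the outputs. Transposition preserves singular values, so $\nu_{A^T}=\nu_A$.

*Corollary 1:* Let $\|A\|\le1$ and $0<\sigma\le1/2$.

(a) Any finite-dimensional linear time-invariant controller that robustly stabilizes (1) at level $\sigma$ uses at least $\nu/13$ inputs and at least $\nu/13$ outputs.

(b) If $(A,B)$ and $(A^T,C^T)$ both satisfy the hypothesis of Theorem 1(b), then some controller (18) with $\operatorname{rank}K\le16\nu$ and $\operatorname{rank}L\le16\nu$ is robustly stabilizing at level $\sigma^{3\kappa+1}$.

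*Proof:* (a) An output feedback controller is a particular dynamic state feedback. By [22], dynamic state feedback and static state feedback have the same infimal closed-loop $H_\infty$ norm. Hence a static gain on the same inputs has margin above $\sigma$, and Theorem 1(a) applies. Transposing the closed loop exchanges inputs and outputs.

(b) Choose $K$ and $L^T$ by Theorem 1(b). Let $R_c=(sI-A+BK)^{-1}$ and $R_o=(sI-A+LC)^{-1}$. The transfer matrix from $\delta$ to $x$ is $R_c+R_cBKR_o$. Its norm is less than $2\sigma^{-3\kappa}\le\sigma^{-3\kappa-1}$, and the small gain theorem applies. ∎

In particular, every feasible input set in the selection problem of [1] for additive uncertainty has at least $\nu/13$ elements.

## VI. NETWORK EXAMPLES

We first evaluate the formula for large normal networks, which include undirected and circulant ones.

*Corollary 2:* Let $A_n\in\mathbb R^{n\times n}$ be normal with $\|A_n\|\le1$. Suppose their empirical eigenvalue distributions converge weakly to a measure $\mu$ with
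$$\mu(\mathbb C_+)>0,\qquad\sup_z\int\log\frac1{|z-\zeta|}\,d\mu(\zeta)<\infty.$$
Then there are $c,c'>0$, depending only on $\mu$, such that for each fixed $\sigma\le2^{-\kappa}$ and all large $n$,
$$\frac{c\,n}{\log(1/\sigma)}\le m(A_n,\sigma)\le\frac{c'\,n}{\log(1/\sigma)}.$$

*Proof:* For fixed $t$, the functions $\varphi_t/n$ converge to
$$\psi_t(z)=\int\log\max\{|z-\zeta|,t\}\,d\mu(\zeta).$$
The convergence is uniform, because the functions are equicontinuous and equal $\log|z|+O(1/|z|)$ at infinity. Hence $H(\sigma^2)/n\to\sup_{\mathbb C_+}(\mathcal P\psi_\sigma-\psi_{\sigma^2})$.

By the assumption on the potential, $\psi_t-\log|z+1|$ is bounded on $\overline{\mathbb C}_+$, uniformly in $t\le1/2$. This bounds the supremum above, independently of $\sigma$. Evaluating at $z=2$ bounds it below by
$$\int_{\mathbb C_+}\log\frac{|2+\bar\zeta|}{|2-\zeta|}\,d\mu(\zeta)>0 .$$
Thus $\nu_{A_n}(\sigma)$ has order $n/\log(1/\sigma)$. Apply (3) at the levels $\sigma$ and $\sigma^{1/\kappa}$. ∎

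Next, consider the directed path
$$\dot x_1=-\tfrac13x_1,\qquad\dot x_i=-\tfrac13x_i+\tfrac23x_{i-1}\quad(2\le i\le n).$$
Adding one edge turns its matrix into a circulant. The eigenvalues of the circulant are equally spaced on the circle $|\zeta+1/3|=2/3$, which enters $\mathbb C_+$, so Corollary 2 applies to it. A rank-one change of $A$ alters $m(A,\sigma)$ by at most one. The path therefore needs $\Theta(n/\log(1/\sigma))$ inputs for small fixed $\sigma$ and large $n$.

This example rules out two simpler formulas. First, all eigenvalues of the path equal $-1/3$. For small $\sigma$, the modal condition of [1] is met by the empty input set, so that condition alone does not ensure robustness.

Second, comparison with the circulant shows that $zI-A$ has only $O(\sigma n+1)$ singular values below $\sigma$ at any point $z$. Counting small singular values pointwise thus underestimates the number of inputs by an unbounded factor. The Poisson integral in Definition 2 supplies the missing contribution.

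## VII. CONCLUSIONS

We showed that the robust multiplicity determines the number of input signals needed for stabilization under unstructured additive uncertainty, up to universal constant factors and a universal power of the normalized margin. The result holds in every dimension and for non-normal matrices. It also applies to outputs, and it yields a randomized design procedure based on Riccati equations.

The exponent $\kappa$ produced by the proof is large, and we have not determined its best value. The lower bound concerns the full $H_\infty$ uncertainty ball and linear time-invariant controllers. Corresponding formulas for structured or real parametric uncertainty and for time delays are left open.

## APPENDIX

*Proof of Lemma 4:* Let $F=A-E$ and $\gamma=5/\sigma$. We use the Yosida approximations $A_\gamma=\gamma^2(\gamma I-A)^{-1}-\gamma I$ and $F_\gamma=\gamma^2(\gamma I-F)^{-1}-\gamma I$. Put
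$$E'=A_\gamma-F_\gamma=\gamma^2(\gamma I-A)^{-1}E(\gamma I-F)^{-1}.$$
Then $\operatorname{rank}E'\le\operatorname{rank}E$ and $\|E'\|\le\gamma^2(\sigma/4+1/\sigma)\le32\sigma^{-3}$. Also,
$$\|A_\gamma-A\|=\|A^2(\gamma I-A)^{-1}\|\le\sigma/4 .$$
For $\operatorname{Re}z\ge0$, the point $\zeta=\gamma z/(z+\gamma)$ has $\operatorname{Re}\zeta\ge0$, and
$$(zI-F_\gamma)^{-1}=\frac1{z+\gamma}I+\frac{\gamma^2}{(z+\gamma)^2}(\zeta I-F)^{-1}.$$
The norm of this matrix is at most $\sigma/5+1/\sigma\le6/(5\sigma)$. Since $A-E'=F_\gamma+(A-A_\gamma)$, we obtain $r(A-E')\ge5\sigma/6-\sigma/4\ge\sigma/2$. ∎

*Proof of Lemma 7:* The region $\Omega=\{|z|\le2/a,\ \operatorname{Re}z\le-a/2\}$ contains the spectrum of $F$ in its interior. Its boundary has length at most $4\pi/a$, and the resolvent of $F$ has norm at most $2/a$ there. By Cauchy's formula, $\|h(F)\|\le4a^{-2}\max_\Omega|h|$ for $h$ analytic near $\Omega$. Taking $h(z)=e^{tz}$ proves the first claim.

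On $\Omega$ we have $|(1+z)/(1-z)|^2\le1-2a^3/9$. Hence $U=(I+F)(I-F)^{-1}$ satisfies $\|U^d\|\le4a^{-2}e^{-a^3d/9}\le1/2$. The matrix
$$W-U^*WU=-2(I-F^*)^{-1}(F^*W+WF)(I-F)^{-1}$$
has rank at most $q$. By telescoping, $W-(U^*)^{di}WU^{di}$ has rank at most $qdi$. Since $\|(U^*)^{di}WU^{di}\|\le4^{-i}\|W\|$, the second claim follows. ∎
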